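# Conditioning on Random Evidence in First-Order Knowledge Compilation and Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference counts the models of a two-variable theory in time polynomial in the domain size. Van den Broeck and Davis showed that the task becomes #P-hard once the theory is conditioned on binary relations. Their proof uses carefully constructed evidence, and so leaves open whether most evidence is easy. This paper shows that it need not be. We give a fixed weighted two-variable theory with one observed binary relation for which it is #P-hard, under randomized reductions, to count correctly on even an $n^{-1/7}$ fraction of the $2^{n^2}$ possible observations. Without weights, the same fraction is as hard as counting modulo 3, and hence NP-hard. We also prove that the friends and smokers model is #P-hard on sparse random friendship relations. These results limit every exact conditioning algorithm, whatever structure in the evidence it exploits.

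## 1 Introduction

Knowledge compilation turns a logical theory into a circuit on which queries are cheap (Darwiche and Marquis 2002). The effort pays off when one circuit serves many observations. This requires conditioning, the operation that fixes the truth values of observed atoms.

For first-order circuits, the cost of conditioning depends on arity. Van den Broeck and Davis (2012) showed that unary evidence can be absorbed in polynomial time. They also gave a two-variable theory for which binary evidence makes counting #P-hard. Later work found tractable classes of binary evidence, defined by low Boolean rank (Van den Broeck and Darwiche 2013) or low treewidth (Kůla et al. 2025).

A worst-case theorem does not say how far this line of work can go. It is compatible with an algorithm that handles 99% of all evidence. For the theory in the original hardness proof, such an algorithm exists (Example 1).

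This paper strengthens the hardness theorem from the worst case to the average case, in two settings. In the first, a single binary relation is drawn uniformly at random. For a fixed weighted theory, answering correctly with probability $n^{-1/7}$ is already #P-hard. In the second, the relation is random and sparse. There we prove #P-hardness for one unweighted clause of the original theory, namely the friends and smokers rule. Neither result uses unary evidence. We are not aware of an earlier average-case #P-hardness result for conditioning.

Both results rest on one observation. In our models, reversing a directed path in the evidence changes only the weights of its two endpoints. A modest number of reversals barely changes the distribution of a random relation, but it supplies enough data to interpolate a polynomial. That polynomial reveals the contribution of a small set of objects of our choice, and among those objects we find a worst-case instance.

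## 2 Worst-Case Conditioning

This section fixes the setting, reviews earlier results, and recalls two tools from average-case complexity.

### 2.1 Model Counting with Evidence

Theories are function-free, and their logical variables are universally quantified over $[n]=\{1,\dots,n\}$. Each predicate has one weight for its true atoms and one for its false atoms. Both are 1 unless stated otherwise. The weight of a model is the product of the weights of its ground literals.

*Evidence* is a conjunction of ground literals. The *conditioned weighted model count* is the total weight of the models that satisfy it. The theory and its weights are fixed, and the input consists of $n$, in unary, and the evidence.

Without evidence, the count takes polynomial time for every two-variable theory (Van den Broeck 2011; Beame et al. 2015). This includes theories with negative weights, which lifted model counters use for Skolemization (Van den Broeck, Meert, and Darwiche 2014).

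### 2.2 Hard and Tractable Evidence

Van den Broeck and Davis (2012) encode #2SAT as evidence on $\mathrm c_1,\mathrm c_2,\mathrm c_3$ in the theory

$$
\begin{aligned}
&\mathrm p(X)\vee \mathrm p(Y)\vee\neg \mathrm c_1(X,Y)\\
&\mathrm p(X)\vee\neg \mathrm p(Y)\vee\neg \mathrm c_2(X,Y)\\
&\neg\mathrm p(X)\vee\neg \mathrm p(Y)\vee\neg \mathrm c_3(X,Y).
\end{aligned}\tag{1}
$$

Kenig and Suciu (2021) prove hardness under evidence for every unsafe union of conjunctive queries. Both are worst-case results. The algorithms for bounded rank and bounded treewidth, on the other hand, cover a vanishing fraction of all relations. Neither kind of result determines the complexity of typical evidence.

**Example 1.** Observe all $\mathrm c_i$ atoms in Theory 1 uniformly at random. With probability $1-(3/4)^n$, some object $a$ satisfies both $\mathrm c_1(a,a)$ and $\mathrm c_3(a,a)$. The algorithm that always prints 0 is therefore almost always right.

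### 2.3 From the Worst Case to the Average Case

Lipton (1991) used interpolation to show that the permanent over a large field is hard on average. Cai, Pavan, and Sivakumar (1999) lowered the required success rate to an inverse polynomial by list decoding. Aaronson and Arkhipov (2011) interpolate from small perturbations of a Gaussian matrix. Gamarnik and Kızıldağ (2021) treat spin glasses with Gaussian couplings.

We borrow interpolation, list decoding and small perturbations from these works. In all of them, however, an input entry is a number of growing precision, whereas an observed atom is a single bit. For inputs made of random edges, reductions are known for counting small cliques (Goldreich and Rothblum 2018; Boix-Adserà, Brennan, and Bresler 2019). They give fine-grained lower bounds rather than #P-hardness.

The next two lemmas are known. We include proofs for the forms we need. The first is due to Sudan (1997).

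**Lemma 1.** *Given $k\ge1$ and $L$ points $(z_t,y_t)\in\mathbb Q^2$ with distinct $z_t$, one can list in polynomial time all $P\in\mathbb Q[z]$ of degree at most $k$ that pass through more than $2\sqrt{kL}$ of the points.*

*Proof.* By linear algebra, find a nonzero $Q(z,y)$ that vanishes on all the points and has degree at most $\sqrt{kL}$ in $z$ and at most $\sqrt{L/k}$ in $y$. It exists because it has more than $L$ coefficients. For each $P$ as stated, $Q(z,P(z))$ has degree at most $2\sqrt{kL}$ and more roots than that. Hence $y-P(z)$ divides $Q$. Bivariate polynomials over $\mathbb Q$ can be factored in polynomial time (Kaltofen 1985). □

Write $\#C$ for the number of inputs accepted by a Boolean circuit $C$. A *lister* is a randomized polynomial-time algorithm that takes circuits $C_1,\dots,C_r$ and prints a list of vectors. With at least inverse polynomial probability, the list must contain $(\#C_1,\dots,\#C_r)$. A *lister modulo 3* does the same for the vector of residues.

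The second lemma is the pruning argument of Cai and Hemachandra (1991) and Cai, Pavan, and Sivakumar (1999), which builds on Lund et al. (1992).

**Lemma 2.** *Given a lister, #SAT can be solved in randomized polynomial time. Given a lister modulo 3, so can #SAT modulo 3.*

*Proof.* Repeating the lister and merging its lists makes its failure probability exponentially small. Let $\phi$ be a CNF of length $\ell$ on $k\le\ell$ variables, with $\ell$ large. Let $\mathbb F$ be a prime field of size between $2^\ell$ and $2^{\ell+1}$ in the first case, and the field of size $3^\ell$ in the second. The usual arithmetization $\tilde\phi$ has degree at most $\ell$ and agrees with $\phi$ on Boolean points. Put

$$G_i(a_1,\dots,a_i)=\sum_{b\in\{0,1\}^{k-i}}\tilde\phi(a_1,\dots,a_i,b).$$

We want $G_0$. Suppose that $a_1,\dots,a_i\in\mathbb F$ have been chosen, and let $g_i(z)=G_{i+1}(a_1,\dots,a_i,z)$.

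Over the prime field, each coordinate of each coefficient of $g_i$ is the residue of a sum $\sum_b H(b)$, where $H(b)$ is an efficiently computable nonnegative integer. This sum counts the pairs $(b,y)$ with $0\le y<H(b)$, so it equals $\#C$ for a circuit $C$ of polynomial size. The lister thus yields polynomially many candidates for $g_i$, each of degree at most $\ell$. Two distinct candidates agree on at most $\ell$ points. By trying polynomially many field elements, we find an $a_{i+1}$ on which all candidates differ.

After $k$ rounds, evaluate $G_k(a_1,\dots,a_k)$ directly and work backwards. The value $g_i(a_{i+1})$ identifies $g_i$ in its list, and $G_i(a_1,\dots,a_i)=g_i(0)+g_i(1)$. □

## 3 Average-Case Conditioning

We identify a binary relation with a directed graph $D$ on $[n]$, loops allowed. In a *random relation of density $\rho$*, each of the $n^2$ arcs is present independently with probability $\rho$.

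A procedure is *$\varepsilon$-correct* for a function $F$ if, for all large $n$, it returns $F(D)$ with probability at least $\varepsilon(n)$. The probability is over $D$ and the coins of the procedure. Its other answers may be wrong without warning. We call $F$ *#P-hard on a fraction $\varepsilon$* if any $\varepsilon$-correct procedure, used as a subroutine, lets us solve #SAT in randomized polynomial time with bounded error. Replacing #SAT by #SAT modulo 3 defines *$\mathrm{Mod}_3\mathrm P$-hard on a fraction $\varepsilon$*.

We study three theories. Let $\mathrm{diff}(X,Y)$ abbreviate $\mathrm e(X,X)\Leftrightarrow\neg\mathrm e(Y,Y)$. The first theory is

$$
\begin{aligned}
&\mathrm e(X,Y)\wedge\mathrm s(X)\Rightarrow\mathrm a(X,Y)\\
&\mathrm b(X,Y)\Leftrightarrow\big(\mathrm e(X,Y)\wedge\mathrm s(X)\wedge\mathrm s(Y)\wedge\mathrm{diff}(X,Y)\big),
\end{aligned}\tag{2}
$$

where a true $\mathrm b$ atom has weight $-1$. The second is unweighted:

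$$\mathrm e(X,Y)\wedge\mathrm s(X)\Rightarrow\mathrm a(X,Y)\vee\big(\mathrm s(Y)\wedge\mathrm{diff}(X,Y)\big).\tag{3}$$

In both, the evidence states that $\mathrm e$ equals $D$. The third is the middle clause of Theory 1, with $\neg\mathrm p$ and $\mathrm c_2$ renamed:

$$\mathrm{smokes}(X)\wedge\mathrm{friends}(X,Y)\Rightarrow\mathrm{smokes}(Y).\tag{4}$$

Figure 1 summarizes the results.

| Theory | Density of $D$ | Fraction | Complexity |
|---|---|---|---|
| 2 | $1/2$ | $n^{-1/7}$ | #P-hard |
| 3 | $1/2$ | $n^{-1/7}$ | $\mathrm{Mod}_3\mathrm P$-hard |
| 4 | $1/(2\lfloor n^\alpha\rfloor)$, $0<\alpha<1/2$ | $n^{-(1-2\alpha)/7}$ | #P-hard |

Figure 1: Complexity of Counting under Random Evidence

### 3.1 A Common Partition Function

Fix rationals $\lambda,\mu_0,\mu_1$ with $0<\lambda<1$ and $|\mu_0|,|\mu_1|\le1/\lambda$. Call an arc *mixed* if exactly one of its endpoints has a loop. For $S\subseteq[n]$, define three quantities:

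- $\mathrm{out}(S)$ is the sum of the out-degrees in $S$, loops included.
- $\mathrm{cut}(S)$ is the number of arcs from $S$ to its complement.
- $I(S)$ is a product over the arcs with both ends in $S$. A mixed arc contributes $\mu_1$, and any other arc contributes $\mu_0$.

The partition function is

$$Z(D)=\sum_{S\subseteq[n]}\lambda^{\mathrm{out}(S)}I(S).$$

By the bound on the $\mu_i$, the term of $S$ has absolute value at most $\lambda^{\mathrm{cut}(S)}$.

**Example 2.** Let $S$ interpret $\mathrm s$ in Theory 2. Exactly $\mathrm{out}(S)$ atoms of $\mathrm a$ are forced, and $\mathrm b$ holds on the mixed arcs inside $S$. The conditioned count is therefore $2^{n^2}Z(D)$ with $(\lambda,\mu_0,\mu_1)=(\frac12,1,-1)$. In Theory 3, the mixed arcs inside $S$ no longer force $\mathrm a$. Its count is $2^{n^2}Z(D)$ with parameters $(\frac12,1,2)$.

**Example 3.** Read Theory 4 as a Markov logic network (Richardson and Domingos 2006) in which each satisfied grounding contributes a rational factor $w>1$. Given $\mathrm{friends}=D$, its partition function is $\sum_S w^{n^2-\mathrm{cut}(S)}=w^{n^2}Z(D)$, with parameters $(1/w,w,w)$.

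Alternatively, keep the clause hard, observe the $\mathrm{friends}$ atoms outside $D$ to be false, and leave those in $D$ unobserved. The model count is then $2^{|D|}Z(D)$, with parameters $(\frac12,2,2)$.

The *skeleton* of $D$ records the loops and the number of arcs (0, 1 or 2) between each pair of distinct vertices. It determines every $I(S)$. Hence $Z(D)$ depends only on the skeleton and the out-degrees.

### 3.2 Isolating Part of the Evidence

Fix a rational $\alpha\in[0,\frac12)$ and put

$$\rho=\frac1{2\lfloor n^\alpha\rfloor},\qquad\gamma=\frac{1-2\alpha}7,\qquad d=\rho n,\qquad\theta=n^{-1/5}.$$

The case $\alpha=0$ is the uniform distribution. Note that $d\ge\sqrt n/2$.

Call $D$ *typical* if all its out-degrees lie within $\theta d$ of $d$ and, for every integer $0\le j\le n^{1/10}$,

$$\sum_{j<|S|<n-j}\lambda^{\mathrm{cut}(S)}\le\lambda^{(j+1/2)d}.\tag{5}$$

**Lemma 3.** *For large $n$, a random relation of density $\rho$ is typical with probability at least $1-1/n$.*

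*Proof.* We have $\theta^2d\ge n^{1/10}/2$, so the Chernoff bound handles the degrees.

Let $s=\min(|S|,n-|S|)\ge1$. Then $\mathrm{cut}(S)$ is binomial with mean $\rho s(n-s)\ge sd/2$. It falls below $1-\theta$ times its mean with probability at most $\exp(-\theta^2sd/4)$. There are at most $2n^s$ sets for each $s$. So with probability $1-o(1/n)$, no cut falls below this bound.

For large $n$ we also have $n^s\le\lambda^{-\theta\rho s(n-s)}$. The sum in (5) is then at most

$$\sum_{j<s\le n/2}2\lambda^{(1-2\theta)\rho s(n-s)}\le n\lambda^{(1-3\theta)(j+1)d}.$$

This is at most $\lambda^{(j+1/2)d}$, because $\theta(j+1)\to0$ and $\log n=o(d)$. □

The next lemma says that a binomial variable hides a small shift, even one that depends on its residue.

**Lemma 4.** *Let $B$ count the heads in $M$ fair coin flips. Let $\sigma(b)\in[0,\sigma^*]$ be a multiple of $m$ that depends only on $b\bmod m$. Then $B+\sigma(B)$ is within total variation distance $\sigma^*/\sqrt M$ of $B$.*

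*Proof.* Let $\pi$ be the mass function of $B$. The map $b\mapsto b+\sigma(b)$ preserves residues, so it is a bijection of $\mathbb Z$ with inverse $b\mapsto b-\sigma(b)$. The distance is

$$\frac12\sum_b|\pi(b-\sigma(b))-\pi(b)|\le\frac12\sum_{1\le i\le\sigma^*}\sum_b|\pi(b-i)-\pi(b-i+1)|.$$

Since $\pi$ is unimodal, each inner sum equals $2\max\pi$, which is at most $2/\sqrt M$. □

A *window* is a tuple of disjoint vertex sets $T_1,\dots,T_c$, called its *classes*, inside the first half $\{1,\dots,\lfloor n/2\rfloor\}$ of the domain. Its *table* consists of the numbers

$$W(j_1,\dots,j_c)=\sum_{\substack{S\subseteq T_1\cup\dots\cup T_c\\ |S\cap T_i|=j_i\text{ for all }i}}I(S),\qquad 0\le j_i\le|T_i|.$$

The table involves neither the out-degrees nor the vertices outside the window. A *selection rule* is a polynomial-time algorithm that reads the skeleton on the first half and returns a window. It may give up, with probability at most $1/n$ over $D$.

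**Proposition 5.** *Fix $c$ and an $n^{-\gamma}$-correct procedure for $Z$ at density $\rho$. There is a constant $K$ such that the following holds whenever $N\ge2$ and $n\ge N^K$. Given a selection rule for windows with $c$ classes and at most $N$ vertices, we can draw $D$ and compute a list in time polynomial in $n$, using the procedure as a subroutine. With probability at least $n^{-\gamma}/4$, the rule returns a window and the list contains its table.*

*Proof.* Write $\lambda=p/q$ in lowest terms, and let $g$ be a common denominator of $\mu_0$ and $\mu_1$. Let $m$ be the least integer with $2^{m-2}>2^N(gq)^{N^2}$. Put

$$\varepsilon=n^{-\gamma},\quad R=2Nm,\quad\Delta^*=4NR^{c+1},\quad L=\left\lceil\frac{200\Delta^*}{\varepsilon^2}\right\rceil,\quad M=\left\lfloor\frac{n^{7\gamma}}{100N}\right\rfloor.$$

The numbers $m$, $R$ and $\Delta^*$ are bounded by a fixed polynomial in $N$. All estimates below hold once $K$ is large enough. In particular, $N\le n^{1/10}$.

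*Step 1: Switches.* Draw $D$ and apply the rule, stopping if it gives up. In the second half of the domain, reserve a set $T_0$ of $N$ vertices and one further vertex $h$. Let $T=T_0\cup T_1\cup\dots\cup T_c$, so that $|T|\le2N$. For each $v\in T$, reserve a block $U_v$ of $\lfloor n/(5N)\rfloor$ more vertices in the second half. All these sets are disjoint, and they are chosen without looking at further arcs.

Call $u\in U_v$ a *switch* if the arcs between $u$ and $\{v,h\}$ are exactly $v\to u\to h$ (*forward*) or exactly $h\to u\to v$ (*backward*). These events are independent for different $u$. Each $u$ is a switch with probability $2\rho^2(1-\rho)^2\ge n^{-2\alpha}/8$, so a block contains at least $2M$ switches in expectation. By the Chernoff bound, every block contains at least $M$ with probability at least $1-1/n$. We stop if this fails, and otherwise use the first $M$ switches of each block.

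Let $\mathcal F$ denote all information about $D$ except the directions of these switches. It determines the skeleton and the window. Given $\mathcal F$, the directions are independent fair coins.

Turning a switch $u\in U_v$ from backward to forward raises the out-degree of $v$ by one and lowers that of $h$ by one. It changes no other out-degree, including that of $u$. If $B_v$ counts the forward switches of $v$, then $\mathrm{out}(v)-B_v$ is determined by $\mathcal F$.

*Step 2: Queries.* For $v\in T_i$, where $0\le i\le c$, choose $r_v\in\{0,\dots,m-1\}$ so that $m$ divides $\mathrm{out}(v)+r_v$. Let

$$\delta_v=r_v+R^{i+1}.$$

Write $r(S)$ and $\delta(S)$ for the sums of $r_v$ and $\delta_v$ over $S\cap T$. Let $\Delta=\delta(T)$, which is at most $\Delta^*$. From least to most significant, the base-$R$ digits of $\delta(S)$ are

$$r(S),\ |S\cap T_0|,\ |S\cap T_1|,\ \dots,\ |S\cap T_c|.$$

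For $t=1,\dots,L$, form $D_t$ from $D$ as follows. For each $v\in T$, redraw the directions of its switches uniformly, subject to exactly $B_v+tm\delta_v$ of them being forward. Run the procedure on $D_t$. If a required number exceeds $M$, record the answer 0 instead and regard it as wrong.

The relation $D_t$ has the same skeleton as $D$. The out-degree of each $v\in T$ has grown by $tm\delta_v$, and that of $h$ has dropped by $tm\Delta$. With $z_t=\lambda^{tm}$, it follows that $z_t^\Delta Z(D_t)=P(z_t)$, where

$$P(z)=\sum_{S\ni h}\lambda^{\mathrm{out}(S)}I(S)\,z^{\delta(S)}+\sum_{S\not\ni h}\lambda^{\mathrm{out}(S)}I(S)\,z^{\Delta+\delta(S)}.$$

Here and below, out-degrees refer to $D$. The polynomial $P$ does not depend on $t$, and its degree is at most $2\Delta^*$.

*Step 3: Decoding.* Given $\mathcal F$, the $B_v$ are independent. The shift $tm\delta_v$ is a multiple of $m$, depends only on $B_v\bmod m$, and is at most $2LmR^{c+1}$. Given the numbers of forward switches, the directions are uniform in both $D$ and $D_t$. Apply Lemma 4 to each $v\in T$. The conditional distributions of $D_t$ and $D$ are within distance

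$$\frac{Lm\Delta^*}{\sqrt M}\le N^{O(1)}\,n^{2\gamma-7\gamma/2}\le\frac\varepsilon4.$$

Let $\mathcal G$ be the event that we did not stop and that $D$ is typical. Whether we stop is determined by $\mathcal F$. For each $t$, the probability that $\mathcal G$ holds and answer $t$ is right is therefore at least $\varepsilon-\varepsilon/4-3/n\ge\varepsilon/2$.

Consider the fraction of right answers, set to zero outside $\mathcal G$. It lies in $[0,1]$ and has mean at least $\varepsilon/2$. So with probability at least $\varepsilon/4$, the event $\mathcal G$ holds and at least $\varepsilon L/4$ answers are right. This needs no independence between the queries.

By the choice of $L$, we have $\varepsilon L/4>2\sqrt{2\Delta^*L}$. Multiply answer $t$ by $z_t^\Delta$ and apply Lemma 1. The result is a list of polynomials that contains $P$.

*Step 4: Reading the table.* It remains to compute the table from $P$ and a typical $D$. We run this computation on every listed polynomial.

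Clearly $W(0,\dots,0)=1$. Fix $j_1,\dots,j_c$ with sum $j$, where $1\le j\le N$, and fix $0\le r<R$. Consider the coefficient of $P$ at the exponent

$$\Delta+r+\sum_{i=1}^cj_iR^{i+1}.$$

The exponent exceeds $\Delta$. The coefficient is therefore the sum of $\lambda^{\mathrm{out}(S)}I(S)$ over the sets $S$ that avoid $T_0\cup\{h\}$ and satisfy $r(S)=r$ and $|S\cap T_i|=j_i$ for $1\le i\le c$.

Let $A_r$ be the part of this sum that comes from sets $S\subseteq T$. Every other set in the sum has more than $j$ elements and misses at least $N+1$ vertices. By (5), the coefficient differs from $A_r$ by at most $\lambda^{(j+1/2)d}$.

Let $d_-$ and $d_+$ be the least and greatest out-degrees of $D$. Every term of $A_r$ is an integer multiple of

$$\nu=\lambda^{jd_-}\,q^{-j(d_+-d_-)}\,g^{-N^2}.$$

Since $D$ is typical and $N\le n^{1/10}$, we have $\nu\ge\lambda^{jd+O(N\theta d+N^2)}\ge\lambda^{(j+1/4)d}$. The error is thus below $\nu/2$. Rounding the coefficient to the nearest multiple of $\nu$ gives $A_r$ exactly.

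Finally, we remove the out-degrees. Compute

$$g^{N^2}\sum_{r=0}^{R-1}\lambda^rA_r=\sum_S\lambda^{\mathrm{out}(S)+r(S)}\cdot g^{N^2}I(S),\tag{6}$$

where $S$ ranges over the sets that define $W(j_1,\dots,j_c)$. Each $g^{N^2}I(S)$ is an integer, and each exponent of $\lambda$ on the right is a multiple of $m$. Modulo $q^m-p^m$, the number $q$ is invertible and $\lambda^m\equiv1$. Hence (6) is congruent to the integer $g^{N^2}W(j_1,\dots,j_c)$.

The absolute value of that integer is at most $2^N(gq)^{N^2}<2^{m-2}$. The modulus is at least $q^{m-1}\ge2^{m-1}$. The residue therefore determines the table entry. □

### 3.3 Conditioning on a Uniformly Random Relation

A uniformly random relation is unlikely to contain a prescribed induced subgraph of more than logarithmic size. We therefore cannot look for a copy of a hard instance. Instead, we express the instance as a combination of the random neighborhoods that are present.

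For $x,y\in\{0,1\}^k$, let $\langle y,x\rangle\in\{0,1\}$ be their inner product modulo 2. A *cubic* is a multilinear polynomial over $\mathbb F_2$ of degree at most 3 with no constant term. Writing cubics as sums of parities modulo 8 is familiar from quantum circuit synthesis (see Amy and Mosca 2019). We need the fact that random parities suffice.

**Lemma 6.** *Draw $H$ independent uniform vectors from $\{0,1\}^k$. With probability at least $1-2^{k^3}(7/8)^H$, the following holds. For any cubic $f$, one can find in polynomial time at most $k^3$ of the vectors, say $y^1,y^2,\dots$, and numbers $\kappa_l\in\{0,\dots,7\}$, such that for all $x$,*

$$\sum_l\kappa_l\langle y^l,x\rangle\equiv4f(x)\pmod8.$$

*Proof.* Let $\mathcal J$ be the family of subsets of $[k]$ of size 1, 2 or 3, so that $|\mathcal J|\le k^3$. Write $x_J=\prod_{i\in J}x_i$. Expanding $\langle y,x\rangle=\frac12\big(1-\prod_i(1-2y_ix_i)\big)$ gives

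$$\langle y,x\rangle\equiv\sum_{J\in\mathcal J}(-2)^{|J|-1}y_Jx_J\pmod8.$$

The vectors $(y_J)_{J\in\mathcal J}$ fail to span $\mathbb F_2^{\mathcal J}$ only if some nonzero cubic vanishes on all $H$ samples. A nonzero cubic is nonzero on at least $1/8$ of all points. A union bound gives the stated probability.

Choose samples $y^l$ that form a basis. The square matrix $(y^l_J)$ has odd determinant, so it is invertible modulo 8. For $f=\sum_Jf_Jx_J$, solve

$$\sum_l\kappa_l\,y^l_J\equiv2^{3-|J|}f_J\pmod8\qquad(J\in\mathcal J).$$

The coefficient of $x_J$ in $\sum_l\kappa_l\langle y^l,x\rangle$ is then $\pm4f_J$, which is $4f_J$ modulo 8. □

**Theorem 7.** *Let the relation $\mathrm e$ be observed uniformly at random.*

1. *The conditioned weighted model count of Theory 2 is #P-hard on a fraction $n^{-1/7}$.*
2. *The conditioned model count of Theory 3 is $\mathrm{Mod}_3\mathrm P$-hard on a fraction $n^{-1/7}$.*

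*Proof.* We begin with the first claim. By Example 2, we have an $n^{-1/7}$-correct procedure for $Z$ with parameters $(\frac12,1,-1)$. By Lemma 2, it suffices to build a lister.

Let $C_1,\dots,C_r$ be given. Pad them to a common set of inputs, forcing the added inputs to be 0. Add $r$ *marked* inputs. Form one circuit that accepts when, for some $1\le j\le r$, the marked inputs read $1^j0^{r-j}$ and $C_j$ accepts.

Using one extra variable per gate, describe its accepting computations by equations $Q_1=\dots=Q_\ell=0$ of degree at most 2 over $\mathbb F_2$. Following Ehrenfeucht and Karpinski (1990), take fresh variables $z_i$ and let $f$ be the cubic obtained by making $\sum_iz_iQ_i$ multilinear. Let $x\in\{0,1\}^k$ range over assignments to all the variables, and let $X_j$ be the set of assignments with exactly $j$ marked variables true. Summing over the $z_i$ first gives

$$\sum_{x\in X_j}(-1)^{f(x)}=2^\ell\,\#C_j.\tag{7}$$

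Take $N=k+k^3$ and $n=N^K$, with $K$ large enough for Proposition 5 at $\alpha=0$ and $c=10$. Except with probability $e^{-\Omega(n)}$, the first half of the domain has at least $n/5$ vertices with a loop and at least $n/5$ without.

The selection rule picks $k$ looped vertices $u_1,\dots,u_k$, one for each variable. Each loopless vertex $v$ in the first half defines a vector, whose $i$th entry is the parity of the number of arcs between $v$ and $u_i$. These vectors are independent, uniform and determined by the skeleton. Lemma 6 selects vertices $v_l$, with vectors $y^l$ and coefficients $\kappa_l$. For large $K$, the rule fails with probability below $1/n$.

The window has ten classes. Two hold the marked and the unmarked $u_i$. The other eight hold the $v_l$, sorted by the value of $\kappa_l$.

Let $S$ be a subset of the window, and let $x$ indicate which $u_i$ it contains. The mixed arcs in the window are exactly those between some $u_i$ and some $v_l$. Since $\mu_0=1$ and $\mu_1=-1$,

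$$I(S)=\prod_{l:\,v_l\in S}(-1)^{\langle y^l,x\rangle}.$$

Let $\zeta$ be a primitive eighth root of unity. For each $l$, multiply $I(S)$ by $(1-\zeta^{\kappa_l})/2$ if $v_l\in S$, and by $(1+\zeta^{\kappa_l})/2$ otherwise. Let $\Sigma_j$ be the sum of the results over all $S$ with $x\in X_j$.

The multiplier depends only on how many vertices $S$ takes from each class. So $\Sigma_j$ is a known linear combination of table entries, with coefficients in $\mathbb Z[\frac12,\zeta]$. Summing over the two choices for $v_l$ gives 1 if $\langle y^l,x\rangle=0$, and $\zeta^{\kappa_l}$ otherwise. By Lemma 6 and (7),

$$\Sigma_j=\sum_{x\in X_j}\prod_l\zeta^{\kappa_l\langle y^l,x\rangle}=\sum_{x\in X_j}(-1)^{f(x)}=2^\ell\,\#C_j.$$

One table thus yields all the $\#C_j$. Applying this computation to each candidate table from Proposition 5 gives a lister.

For the second claim, use the same rule with parameters $(\frac12,1,2)$. Since $2\equiv-1\pmod3$, the new table is congruent modulo 3 to the previous one. Evaluate the same linear combination in the basis $1,\zeta,\zeta^2,\zeta^3$ over $\mathbb Z[\frac12]$. Its first coordinate is congruent to $2^\ell\,\#C_j$ modulo 3. Because 2 is invertible modulo 3, we obtain a lister modulo 3. □

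### 3.4 Conditioning on a Sparse Random Relation

At lower densities, a hard instance can be found directly in the evidence. This lets us treat the friends and smokers rule without modifying it.

**Theorem 8.** *Fix rationals $0<\alpha<1/2$ and $w>1$, and let $\rho=1/(2\lfloor n^\alpha\rfloor)$. Both of the following are #P-hard on a fraction $n^{-(1-2\alpha)/7}$.*

1. *The partition function of Theory 4 with factor $w$, given a random $\mathrm{friends}$ relation of density $\rho$.*
2. *The unweighted model count of Theory 4, when each $\mathrm{friends}$ atom is independently left unobserved with probability $\rho$ and observed to be false otherwise.*

*Proof.* By Example 3, it suffices to treat $Z$ with parameters $(1/w,w,w)$. We again build a lister.

Given $C_1,\dots,C_r$, let $b$ exceed the number of inputs of each. Construct a 3-CNF with $\sum_j2^{bj}\,\#C_j$ models in which every variable occurs. Its model count determines all the $\#C_j$. Say that it has $k$ clauses.

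Let $\Gamma=(V,E)$ be its conflict graph (Feige et al. 1996). This graph has a vertex for each clause and each satisfying assignment to that clause's variables. Two vertices are adjacent if their assignments disagree on some variable. The independent sets of size $k$ correspond one-to-one to the models.

Form $\Gamma'$ by replacing each edge of $\Gamma$ with two new vertices, each adjacent to both ends of that edge. Let $T_1=V$. For each edge, put one new vertex in $T_2$ and the other in $T_3$. Take $N=|V|+2|E|$ and $n=N^K$ for a large constant $K$.

The selection rule splits the first half of the domain into $N$ blocks of size at least $n/(3N)$. It places the vertices of $\Gamma'$ one per block, starting with $V$, so that each has at most two earlier neighbors. A candidate must have no loop, exactly one arc with each earlier neighbor, and no arc with any other vertex already placed.

These tests involve arcs that have not yet been examined. Each candidate passes independently with probability at least $\rho^2(1-\rho)^{2N+1}$. This is at least $\rho^2/2$ for large $K$, because $\alpha>0$. The rule fails with probability at most $N\exp(-n\rho^2/(6N))$. This is below $1/n$ for large $K$, because $\alpha<1/2$.

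In the resulting window, $I(S)$ is $w$ raised to the number of edges of $\Gamma'$ inside $S$. Choose rationals $a_2,b_2,a_3,b_3$ such that

$$\psi(z)=(a_2+b_2z)(a_3+b_3z)$$

satisfies $\psi(1)=\psi(w)=1$ and $\psi(w^2)=0$. To do so, take $w^2-z$ as the first factor and fit the second at the points $1$ and $w$. Summing out the new vertices gives

$$\sum_{j_2,j_3}W(k,j_2,j_3)\prod_{i=2,3}a_i^{|E|-j_i}\,b_i^{j_i}=\sum_{\substack{S\subseteq V\\|S|=k}}\ \prod_{\{u,v\}\in E}\psi\big(w^{|S\cap\{u,v\}|}\big).$$

The right side counts the independent sets of size $k$ in $\Gamma$. Proposition 5 therefore provides a lister, and Lemma 2 completes the proof. □

**Consequences for Knowledge Compilation** Observing all $\mathrm c_1$ and $\mathrm c_3$ atoms to be false turns Theory 1 into Theory 4. Theorem 8 thus gives an average-case form of the original hardness theorem for the original theory. Theorem 7 extends its consequence for circuit languages to uniformly random evidence.

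**Corollary 9.** *Suppose a circuit language represents Theory 2. Suppose that, for all large $n$, conditioning followed by weighted model counting finishes within a fixed polynomial time bound on an $n^{-1/7}$ fraction of the interpretations of $\mathrm e$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. The same assumption for Theory 3 and unweighted counting implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Stopping the computation at the time bound gives an $n^{-1/7}$-correct procedure that runs in polynomial time. Apply Theorem 7. For the second claim, counting modulo 3 distinguishes formulas with no model from formulas with exactly one. SAT reduces to that task in randomized polynomial time (Valiant and Vazirani 1986). □

Both theories have two variables, so they compile into FO d-DNNF circuits (Van den Broeck 2011), and the corollary applies to that language. The argument also limits every future tractable class of evidence. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no class on which all two-variable theories are tractable contains an $n^{-1/7}$ fraction of the binary relations for all large $n$.

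## 4 Random Evidence in Lifted Probabilistic Inference

Conditional probabilities are ratios of weighted model counts. Under random evidence, approximate and exact inference behave very differently.

**Positive Result** In the friends and smokers network, the sets $S=\emptyset$ and $S=[n]$ each contribute 1 to $Z(D)$. Inequality (5) with $j=0$ gives $2\le Z(D)\le2+\lambda^{d/2}$ for typical $D$. The partition function in Theorem 8 is therefore trivial to approximate. Its hardness lies in the low-order digits, so the restriction to exact inference cannot be dropped for this model.

**Negative Result** Exact conditional probabilities inherit the hardness of the counts. The auxiliary proposition $\mathrm q$ below is the device that Van den Broeck and Davis (2012) use in the worst case.

**Theorem 10.** *The following conditional probabilities are hard on average.*

1. *In the uniform distribution on the models of Theory 2, the probability that an even number of $\mathrm b$ atoms are true, given a uniformly random $\mathrm e$, is #P-hard on a fraction $n^{-1/7}$.*
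2. *Let $\phi$ be Theory 3. In the uniform distribution on the models of $\neg\mathrm q\vee\phi$, the probability of $\mathrm q$, given a uniformly random $\mathrm e$, is $\mathrm{Mod}_3\mathrm P$-hard on a fraction $n^{-1/7}$.*
3. *Take $\alpha$, $w$ and $\rho$ as in Theorem 8, and add $\mathrm q$ to the body of the rule in Theory 4. In the Markov logic network with factor $w$, the probability of $\mathrm q$, given a random $\mathrm{friends}$ relation of density $\rho$, is #P-hard on a fraction $n^{-(1-2\alpha)/7}$.*

*Proof.* The first probability equals $(1+Z(D)/Z_0)/2$, where $Z_0=\prod_v(1+2^{-\mathrm{out}(v)})$ is easy to compute. The other two equal $Z(D)/(Z(D)+2^n)$, with the parameters of Examples 2 and 3. In each case, a right answer on $D$ yields $Z(D)$ for the same $D$. Theorems 7 and 8 then apply. □

## 5 Conclusions

Conditioning on binary relations was known to be #P-hard for adversarial evidence. This paper showed that it stays #P-hard for a fixed two-variable theory when the evidence is uniformly random, even if the algorithm need only be right on a vanishing fraction of the inputs. For sparse random evidence, the same holds for the friends and smokers rule.

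Three questions remain open. At density $1/2$, our #P-hardness proof uses a negative weight or a parity query, and for plain model counting we obtain only $\mathrm{Mod}_3\mathrm P$-hardness. We do not know whether the friends and smokers rule is #P-hard at constant density. Finally, we do not know whether $n^{-1/7}$ can be replaced by every inverse polynomial.
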